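# Approximating the Optimal Estimation Cost over a Wearing Channel: Polynomial Time vs. PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of computing the optimal average cost when one sensor reports an unstable linear Gaussian process over a channel that wears out and can be renewed. The plant dimension is part of the input, and the spectral radius lies in a fixed interval. If the worst channel state stabilizes the whole interval, the cost can be computed to any accuracy in polynomial time. If the interval meets the open range between the stability limits of the worst and best channel states, the cost is PSPACE-hard to approximate within a factor $2^{S^c}$, where $S$ is the input size and $c>0$ is a constant. This holds for exponential wear and for plants well inside the stability region. In the second regime we also show, unconditionally, that truncating the age of information at any level up to $2^{S^c}$ can lose a factor $2^{S^c}$.

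## I. Introduction

### A. Motivation and Contributions

A link that degrades with use forces a sensor to plan its maintenance together with its updates. Luo, Stamatakis, Simeone, and Pappas [1] model this as a semi-Markov decision process (SMDP). Its state is a pair of counters, the Age of Channel (AoC) and the Age of Information (AoI). They truncate both at a level $N$ and use the structure of the policy to speed up dynamic programming. This leaves two questions. How large must $N$ be? Could a better structural result remove the need for truncation?

We show that the answers change at the boundary of the condition

$$\rho^2(\mathbf A)(1-\theta_{\min})<1, \tag{1}$$

under which renewal is not needed for stability [1, Lemma 2]. Here $\rho(\mathbf A)$ is the spectral radius of the plant and $\theta_{\min}$ is the worst channel reliability. We consider unstable plants whose spectral radius lies in a fixed interval, and prove three results.

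1. If (1) holds throughout the interval, a polynomial truncation level suffices. The optimal cost and an $\varepsilon$-optimal policy can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.
2. If the interval contains a radius that violates (1) strictly but satisfies the same inequality at the best reliability $\theta_{\max}$, the optimal cost is PSPACE-hard to approximate, even within a factor exponential in a power of the input size.
3. In the second regime, truncation can return an exponentially poor policy or an exponentially wrong cost unless $N$ is exponentially large. This needs no complexity assumption.

Thus, unless P = PSPACE, no structural theorem leads to a polynomial-time approximation of the optimal cost in the general model of [1]. The lower bounds are worst-case statements. They use plants of growing dimension with ill-conditioned eigenvectors.

### B. Related Work

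The closest studies are [1] and its predecessor on AoI minimization [2]. Stability and threshold policies for independent packet losses are treated in [3], [4], and links that depend on past use are treated in [5], [6]. Convergence of age-truncated models is proved for a related problem in [7]. To our knowledge, neither a truncation bound nor a complexity lower bound was known for the wearing channel.

Explicitly listed finite decision processes are solvable in polynomial time [8]. Familiar hardness results in scheduling, such as those for restless bandits [9] and pinwheel scheduling [10], rely on many competing arms or tasks. Our instances have one sensor, three actions, and two fully observed counters.

The reduction draws on three earlier ideas. Piribauer and Baier [11] encode linear recurrences in decision processes with a counter. Reif and Sharir [12] and Sutner and Maass [13] obtain PSPACE-hardness from periodically moving obstacles. Barrington et al. [14] express alternating quantifiers by nested mazes. The step specific to this model is to make channel wear confine every low-cost policy to such a maze.

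## II. System Model and Problem Formulation

### A. System Setup

We use the model of [1].

*1) Process and sensor:* The state $\mathbf x[k]\in\mathbb R^l$ has transition matrix $\mathbf A$ and noise covariance $\mathbf Q\succeq0$. It is measured through $\mathbf C$ with noise covariance $\mathbf R\succ0$. The pair $(\mathbf A,\mathbf C)$ is observable and $(\mathbf A,\sqrt{\mathbf Q})$ is controllable. The local Kalman filter has steady-state error covariance $\bar{\mathbf P}$.

*2) Receiver:* A slot with AoI $\delta$ costs the mean-square error

$$f(\delta)=\operatorname{Tr}\Big(\mathbf A^\delta\bar{\mathbf P}(\mathbf A^\top)^\delta+\sum_{r=0}^{\delta-1}\mathbf A^r\mathbf Q(\mathbf A^\top)^r\Big),$$

which is nondecreasing in $\delta$ [1, Lemma 1].

*3) Wearing channel:* In state $(\tau,\delta)$, where $\tau$ is the AoC, the sensor has three actions.

- *Idle* takes one slot and leads to $(\tau+1,\delta+1)$.
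- *Transmit* takes one slot and energy $E_{\rm T}$. It leads to $(\tau+\tau_{\rm D},1)$ with probability $\theta(\tau)$, and to $(\tau+\tau_{\rm D},\delta+1)$ otherwise.
- *Renew* takes $\delta_{\rm R}\ge2$ slots and energy $E_{\rm R}$, and leads to $(1,\delta+\delta_{\rm R})$. The error is charged in each of these slots.

The reliability $\theta$ is nonincreasing with values in $[\theta_{\min},\theta_{\max}]$.

### B. Problem Formulation

Policies may be randomized and history-dependent. Starting from $(1,1)$, let

$$J^\pi=\limsup_{t\to\infty}\frac{\mathbb E^\pi[\text{error plus energy in the first }t\text{ decision epochs}]}{\mathbb E^\pi[\text{number of slots in these epochs}]},\qquad J^*=\inf_\pi J^\pi .$$

We fix rational constants $0\le\theta_{\min}\le\theta_{\max}<1$, $E_{\rm T},E_{\rm R}\ge0$, and $1<\rho_-<\rho_+$, and an integer $\tau_{\rm D}\ge2$. All implied constants may depend on them.

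**Definition 1 (Instance).** An instance consists of:

- rational matrices $(\mathbf A,\mathbf C,\mathbf Q,\mathbf R,\bar{\mathbf P})$ as above, with $\rho(\mathbf A)\in[\rho_-,\rho_+]$;
- the downtime $\delta_{\rm R}$, written in unary;
- a rational table $\theta(1),\dots,\theta(L)$, with $\theta(\tau)=\theta(L)$ for $\tau>L$.

Its length in bits is denoted by $S$.

The channel is thus listed explicitly, and solving the Riccati equation is not part of the task. Let $J_N^*$ be the optimal cost when $f$ is replaced by $f_N(\delta)=f(\min\{\delta,N\})$. For $N\ge L$, this is the truncated model of [1]. Clearly $J_N^*\le J^*$.

Two notions are used in all the proofs.

*Plans.* Fix a history and the internal randomization of the policy. The actions taken until the next success then form a fixed sequence, which we call a *plan*. Its *survival function* $p(\delta)$ is the probability that the AoI reaches $\delta$ before it is reset. The expected error accumulated under the plan is $\sum_\delta p(\delta)f(\delta)$.

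*Anchors.* A decision epoch is an *anchor* if a renewal has just ended or $\tau\ge L$. Every action other than renewal increases $\tau$, so any $L$ consecutive epochs contain an anchor.

## III. Main Results

### A. The Tractable Regime

**Theorem 1.** *Suppose that $\rho_+^2(1-\theta_{\min})<1$. For every instance and every $\varepsilon\in(0,1)$, there is a level $N=\operatorname{poly}(S)+O(\log(1/\varepsilon))$ such that*

$$J_N^*\le J^*\le J_N^*+\varepsilon .$$

*The value $J_N^*$ and a policy of cost at most $J^*+\varepsilon$ can be computed in time polynomial in $S$ and $\log(1/\varepsilon)$.*

*Proof:* See Appendix I. ∎

Renewals can still lower the cost in this regime. However, an optimal plan can be switched to constant transmission at a moderate AoI with negligible loss.

### B. The Hard Regime

**Theorem 2.** *Suppose that $\theta_{\min}<\theta_{\max}$ and*

$$\rho_-^2(1-\theta_{\max})<1<\rho_+^2(1-\theta_{\min}). \tag{2}$$

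*There is a constant $c>0$ such that approximating $J^*$ within a factor $2^{S^c}$ is PSPACE-hard. This holds for instances with $\mathbf C=\mathbf I$, $\mathbf Q\succ0$, $J^*<\infty$, and the exponential wear law*

$$\theta(\tau)=\theta_{\min}+(\theta_{\max}-\theta_{\min})e^{-\alpha\min\{\tau,L\}}. \tag{3}$$

*For any fixed $\bar\rho$ with $\bar\rho^2(1-\theta_{\max})<1$, one may also require that the channel can stabilize every plant of spectral radius at most $\bar\rho$.*

*Proof:* See Appendix II. ∎

*Remark:* The first inequality in (2) only excludes plants that are unstable even at constant reliability $\theta_{\max}$ [3]. For a wearing channel, Theorems 1 and 2 therefore cover every remaining case except $\rho_+^2(1-\theta_{\min})=1$.

The idea of the reduction is as follows. We tune the growth of the error so that, during a long outage, cycles of $M$ or $M+1$ transmissions followed by a renewal almost exactly offset it. Exponentially long outages then contribute to the average cost. The strict decay of $\theta$ makes cycles of very different lengths expensive, so the sensor can shift the timing of its renewals only gradually. Oscillating plant modes make the error rise sharply at selected ages, and a renewal must not end at such an age. These ages act as gates in a corridor, which the sensor can survive exactly when a given quantified formula is true.

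### C. Limits of Truncation

Call a deterministic stationary policy *$N$-truncated* if $\pi(\tau,\delta)=\pi(\tau,\min\{\delta,N\})$. All three algorithms in [1] return policies of this kind.

**Theorem 3.** *Under the hypotheses of Theorem 2, there is $c>0$ such that each statement below holds for a family of instances with $J^*<\infty$ and $S\to\infty$.*

*i. For every $N\le2^{S^c}$, every $N$-truncated policy has $J^\pi\ge2^{S^c}J^*$.*

*ii. For every $N\le2^{S^c}$, we have $J_N^*\le2^{-S^c}J^*$.*

*Proof:* See Appendix III. ∎

## IV. Example

Take $\theta_{\max}=0.99$, $\tau_{\rm D}=15$, $E_{\rm T}=10$, and $E_{\rm R}=100$, as in [1, Sec. IV], and let $\rho(\mathbf A)\in[1.09,1.1]$. The threshold is

$$\theta_{\min}=1-1.1^{-2}=21/121\approx0.174 .$$

Above this value the problem is solvable in polynomial time. Below it, and in particular at the value $\theta_{\min}=0$ used in [1], approximation is PSPACE-hard. The hard channels can be chosen to stabilize all plants with $\rho(\mathbf A)\le9.9$, so the difficulty does not come from a small stability margin. The plant, $\alpha$, and $\delta_{\rm R}$ vary with the instance, and no hardness is claimed for the particular two-dimensional plant of [1].

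## V. Conclusions

The condition that makes renewal unnecessary for stability is also the worst-case boundary of efficient approximation, unless P = PSPACE. On one side, a polynomial truncation level is accurate. On the other, the optimal cost is PSPACE-hard to approximate and truncation can fail up to exponential levels.

Theorem 2 concerns the cost. For policies, our lower bound covers only truncated ones. We leave open membership in PSPACE, the boundary case, and the complexity for plants of fixed dimension.

## Appendix I: Proof of Theorem 1

Put $q=1-\theta_{\min}\in(0,1)$ and fix $\bar z\in(\rho_+^2,1/q)$.

*Step 1: Growth of the error.* There is $\Gamma=2^{\operatorname{poly}(S)}$ such that

$$f(\delta)\le\Gamma\bar z^{\delta}\quad(\delta\ge1),\qquad f(\delta)\ge\Gamma^{-1}\rho_-^{2\delta}\quad(\delta\ge l). \tag{4}$$

For the upper bound, the Schur form gives $\|\mathbf A^\delta\|\le\sum_{j<l}\binom\delta j\rho_+^{\delta-j}\|\mathbf A\|_F^j$. The binomial theorem gives $\binom\delta j\rho_+^{\delta-j}\le\bar z^{\delta/2}(\sqrt{\bar z}-\rho_+)^{-j}$.

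For the lower bound, $\boldsymbol\Sigma=\sum_{r<l}\mathbf A^r\mathbf Q(\mathbf A^\top)^r$ is positive definite and rational of polynomial size. Hence $\lambda_{\min}(\boldsymbol\Sigma)\ge2^{-\operatorname{poly}(S)}$, and $f(\delta)\ge\lambda_{\min}(\boldsymbol\Sigma)\rho(\mathbf A)^{2(\delta-l)}$.

*Step 2: The truncated model.* For $N>L+\delta_{\rm R}$, consider the SMDP with error $f_N$ on $\{1,\dots,L\}\times\{1,\dots,N\}$. The state $(L,1)$ is reachable from every state. Every anchor state is reachable from $(L,1)$ by idling and at most one renewal, and every policy visits anchors. The model is therefore weakly communicating.

By [16, Chs. 8, 9, 11], the equation

$$V(s)=\min_u\mathbb E\big[\text{cost}-\lambda\cdot\text{duration}+V(s')\mid s,u\big] \tag{5}$$

has a solution with $\lambda=J_N^*$. It can be found in polynomial time by linear programming. Specifically, compute $\lambda$ and a recurrent state $s^*$ of an optimal policy, and then maximize $\sum_sV(s)$ subject to "$\le$" in (5) and $V(s^*)=0$. We renormalize so that $V(L,1)=0$.

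We claim that $\lambda$ and all $|V(\tau,1)|$ are at most some $Y=2^{\operatorname{poly}(S)}$ that does not depend on $N$.

Under constant transmission, the expected cost between two successes is at most $Y_0=\sum_\delta q^{\delta-1}(f(\delta)+E_{\rm T})$, which is $2^{\operatorname{poly}(S)}$ by (4). Thus $0\le\lambda\le Y_0$. This policy reaches $(L,1)$ within $L$ successes, so $V(\tau,1)\le LY_0$.

Conversely, follow the minimizing actions from $(\tau,1)$ to the first anchor state $s'$. This takes fewer than $L+\delta_{\rm R}$ slots, so $V(\tau,1)\ge-\lambda(L+\delta_{\rm R})+\mathbb EV(s')$. The direct path from $(L,1)$ to $s'$ gives $V(s')\ge-(L+\delta_{\rm R})f(L+\delta_{\rm R})-E_{\rm R}$. This proves the claim.

*Step 3: Switching to constant transmission.* Take $N_0$ with $f(N_0)\ge2Y$, and take $N\ge N_0+\delta_{\rm R}$. Let $p$ be the survival function of the minimizing plan from $(\tau,1)$. For $\delta\ge N_0$ we have $f_N(\delta)-\lambda\ge f(N_0)/2$. Since $V$ is bounded, iterating (5) shows that $\sum_\delta p(\delta)<\infty$ and

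$$V(\tau,1)=\sum_\delta p(\delta)(f_N(\delta)-\lambda)+\mathbb E[\text{energy}]+\mathbb EV(\tau',1), \tag{6}$$

where $\tau'$ is the AoC after the next success. In particular, $p(N_0)\le2(N_0+2)Y/f(N_0)$.

Among the ages in $[N_0,N]$ at which the plan makes a decision, let $\delta^*$ minimize $p(\delta)q^{-\delta}$. The first such age is at most $N_0+\delta_{\rm R}$. Modify the plan so that it always transmits from age $\delta^*$ on, and call the new survival function $p'$. For $\delta\ge\delta^*$,

$$p'(\delta)\le p(\delta^*)q^{\delta-\delta^*}\le q^{\delta-N_0-\delta_{\rm R}}.$$

Because $p$ is constant during a renewal, the choice of $\delta^*$ also gives $p'(\delta)\le p(\delta)$ for all $\delta\in[\delta^*,N]$.

Evaluate the right side of (6) for the modified plan, with $f$ in place of $f_N$. The terms with $\delta\le N$ do not increase. The old terms with $\delta>N$ were nonnegative. The energy and $\tau'$ change only if age $\delta^*$ is reached. The total increase is therefore at most

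$$\frac{2(N_0+2)Y}{f(N_0)}\Big(\frac{E_{\rm T}}{\theta_{\min}}+2Y\Big)+\Gamma q^{-N_0-\delta_{\rm R}}\sum_{\delta>N}(q\bar z)^\delta .$$

By (4), we can choose first $N_0$ and then $N$, both of size $\operatorname{poly}(S)+O(\log(1/\varepsilon))$, so that this is at most $\varepsilon$.

Use the modified plan for the current AoC at the start and after each success. Each plan lasts at least one slot, so

$$\mathbb E[\text{cost}]\le(\lambda+\varepsilon)\,\mathbb E[\text{duration}]+V(\tau,1)-\mathbb EV(\tau',1).$$

Sum over the plans begun in the first $t$ epochs. The terms in $V$ telescope, and the last plan overshoots by at most $N+1/\theta_{\min}$ slots in expectation. Hence $J^\pi\le\lambda+\varepsilon$. ∎

## Appendix II: Proof of Theorem 2

We reduce from the PSPACE-complete problem [15] of deciding

$$\Phi=\mathsf q_n\xi_n\cdots\mathsf q_1\xi_1\,\varphi,$$

where $\varphi$ is a conjunction of $m\ge1$ clauses with at most three literals each. By adding a dummy variable, we assume that $\mathsf q_n=\forall$. Write $\Phi_j=\mathsf q_j\xi_j\cdots\mathsf q_1\xi_1\,\varphi$, with $\Phi_0=\varphi$.

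### A. A Corridor with Periodic Gates

Time in the corridor is counted in *ticks* $\kappa=0,1,\dots$. Let $d_j=\lfloor\kappa/19^{j-1}\rfloor\bmod19$. A tick assigns $\xi_j=0$ if $d_j\le8$, and $\xi_j=1$ otherwise.

The corridor is an interval of integers, called *cells*. The interval $I_0$ has one cell for each clause. For $j\ge1$,

$$I_j=(\text{left door},\ \text{left room},\ I_{j-1},\ \text{right room},\ \text{right door}).$$

The left room of $I_n$ is cell $0$, so $I_n=\{-1,\dots,m+4n-2\}$. Cells close according to four rules.

- **R1.** A clause cell is closed when its clause is false.
- **R2.** All of $I_{j-1}$ is closed when $d_j\in\{0,1,5,9,13,17,18\}$.
- **R3.** If $\mathsf q_j=\forall$, the doors of $I_j$ are closed when $2\le d_j\le16$. Its left room is closed when $d_j=9$, and its right room is closed when $d_j\in\{5,13\}$.
- **R4.** The doors of $I_n$ are always closed.

Expand these into $O((n+m)^2)$ *elementary rules*. Each closes one cell when at most three conditions of the form $d_j=a$ all hold. A cell is *clear* at a tick if each of its elementary rules has a condition $d_j=a$ for which $d_j\notin\{a-1,a,a+1\}$ modulo $19$.

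A *walk* is a sequence of non-closed pairs (tick, cell). At each step, the tick grows by $0$ or $1$ and the cell changes by at most $1$. A *route* is a sequence of cells $v_\kappa$ such that all cells between $v_\kappa$ and $v_{\kappa+1}$, inclusive, are clear at tick $\kappa$.

**Lemma 1.** *(i) If a walk from $(0,0)$ reaches tick $19^n$, then $\Phi$ is true. (ii) If $\Phi$ is true, there is an infinite route in $I_n$ with $v_0=0$.*

*Proof:* (i) A *crossing* of $I_j$ is a walk inside $I_j$ from one end to the other. During a crossing with $j<n$, R2 keeps $d_{j+1},\dots,d_n$ away from $0$ and $9$. Hence $\xi_{j+1},\dots,\xi_n$ are constant. We show by induction that $\Phi_j$ is true at these values.

For $j=0$ this is R1. For $j\ge1$, a crossing of $I_j$ contains a crossing of $I_{j-1}$, which settles the case $\mathsf q_j=\exists$.

Let $\mathsf q_j=\forall$. The crossing begins and ends with $d_j\in\{17,18,0,1\}$, and it visits $I_{j-1}$ with $2\le d_j\le16$. It therefore passes through $d_j=5,9,13$ within one run from $2$ to $16$. At these values, R2 and R3 force it into the left, right, and left room, respectively. It thus crosses $I_{j-1}$ once with $\xi_j=0$ and once with $\xi_j=1$.

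Finally, the given walk stays in $I_n$ by R4 and passes through $d_n=5,9,13$. The same argument shows that $\Phi$ is true.

(ii) Let $j<n$. Take an aligned block of $19^j$ ticks in which $d_{j+1},\dots,d_n\in\{3,7,11,15\}$ and $\Phi_j$ is true. We claim that a route over this block leads from either cell adjacent to $I_j$ to the other. During the block these two cells are clear, and no rule R2 of a level above $j$ prevents a cell from being clear.

For $j=0$, each clause has a true literal. Its digit is at cyclic distance at least $2$ from every falsifying value, so all of $I_0$ is clear.

If $\mathsf q_j=\exists$, enter the near room in the first tick. Cross $I_{j-1}$ while $d_j=3$ or $d_j=11$, whichever makes $\Phi_{j-1}$ true, and leave in the last tick.

If $\mathsf q_j=\forall$, the doors are clear when $d_j\in\{0,18\}$. The left room is clear unless $d_j\in\{8,9,10\}$, and the right room is clear unless $d_j\in\{4,5,6,12,13,14\}$. Enter the near room in the first tick. Cross to the left room, if necessary, while $d_j=3$. Cross to the right while $d_j=7$ and back while $d_j=11$. Cross to the exit side, if necessary, while $d_j=15$, and leave in the last tick.

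This proves the claim. At level $n$, start in cell $0$, cross whenever $d_n=7$, and return whenever $d_n=11$. ∎

### B. The Channel

Let

$$\eta(x)=-\ln\big(1-\theta_{\min}-(\theta_{\max}-\theta_{\min})e^{-\tau_{\rm D}x}\big).$$

As $\mu$ grows from $0$ to $\infty$, the mean of $\eta$ over $[0,\mu]$ decreases continuously from $-\ln(1-\theta_{\max})$ to $-\ln(1-\theta_{\min})$. By (2), we can fix a rational $\mu>0$ for which this mean lies in $(\ln\rho_-^2,\ln\rho_+^2)$.

Let $\nu$ be the larger of $n+m$ and a sufficiently large integer constant. Use the law (3) and set

$$e^{-\alpha}=1-\nu^{-7},\quad M=\lceil\mu\nu^7\rceil,\quad L=1+2M\tau_{\rm D},\quad W=\nu^5,\quad X=16\nu^6,\quad\delta_{\rm R}=2X,$$

$$D=M+\delta_{\rm R}+\tfrac12,\quad\Delta=\nu^{14},\quad T=(19^n+1)\Delta,\quad K=1.02^{2\nu^2}.$$

Note that $T=2^{O(\nu)}$ and $\delta_{\rm R}\le M$. Define

$$h_j=-\ln\big(1-\theta(1+(j-1)\tau_{\rm D})\big),\qquad H(k)=\sum_{j=1}^kh_j,$$

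$$h=h_{M+1},\qquad h'=h_{2M+1},\qquad G(k)=H(k)-kh .$$

The $j$th transmission after a renewal has AoC at least $1+(j-1)\tau_{\rm D}$. Hence the first $k$ idle or transmit actions after a renewal give no success with probability at least $e^{-H(k)}$. Equality holds if all of them are transmissions.

As $\nu\to\infty$, we have $h_j-\eta(j\nu^{-7})\to0$ uniformly for $j\le2M+1$. In particular, $h$ and $h-h'$ tend to positive constants. By (3), there is a constant $c_*>0$ with $h_j-h_{j+1}\ge c_*\nu^{-7}$ for $j\le2M$. Thus $G$ is concave, its maximum is $G^*=G(M)=G(M+1)$, and

$$G^*-G(k)\ge\tfrac12c_*\nu^{-7}(k-M)(k-M-1),\qquad0\le k\le2M .$$

Put $\sigma=G^*-\delta_{\rm R}h$. It is positive because $G^*=\Omega(\nu^7)$. Each of the quantities

$$Wh,\quad W(h-h'),\quad G(W),\quad M(h-h')-\delta_{\rm R}h',\quad\sigma-G(2M),\quad\min_{|k-M|\ge W}\big(G^*-G(k)\big) \tag{7}$$

is $\Omega(\nu^3)$, and therefore exceeds $3\ln K$.

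*Windows.* For $i\in\mathbb Z$, let $c_i=\delta_{\rm R}+1+iD$. *Window $i$* consists of the integers $\delta$ with $|\delta-c_i|\le X$. Its last point is $b_i=\lfloor c_i\rfloor+X$. The windows are disjoint, and only those with $i\ge0$ contain positive ages.

An age $\delta$ in window $i$ has *offset* $\delta-c_i$, *cell* $\lfloor(\delta-c_i)/(4W)+\frac12\rfloor$, and *tick* $\lfloor\delta/\Delta\rfloor$. Every cell of $I_n$ fits inside the window. We call $\delta$ closed or clear if its cell is closed or clear at its tick.

*Reference growth.* For $b_i\le\delta\le b_{i+1}$, define

$$B(\delta)=i\sigma+\min\{\sigma,\,G(\min\{\delta-b_i,M\})\},\qquad F(\delta)=e^{(\delta-c_0)h+B(\delta)} .$$

Since $D-2X>M$, the function $B$ is well defined, nondecreasing, and equal to $i\sigma$ on window $i$. An age $\delta$ in window $i$ satisfies $\delta\le b_i\le\delta+\delta_{\rm R}$. Comparison with $B(b_i+k)$ gives

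$$B(\delta+k)\le i\sigma+G(k),\qquad0\le k\le M+1, \tag{8}$$

$$B(\delta+k+\delta_{\rm R})\ge i\sigma+\min\{\sigma,G(k)\},\qquad k\ge0. \tag{9}$$

Define $z$ by $\ln z=h+\sigma/D=(H(M)+h/2)/D$. Then $F(\delta)z^{-\delta}$ has the integer period $2D$, and $\ln z$ tends to the mean of $\eta$ over $[0,\mu]$. Choose a rational $\rho$ with $O(\nu)$ bits such that

$$\gamma:=\ln(z/\rho^2)\in[1/(2T),\,1/T].$$

For large $\nu$, we have $\rho\in[\rho_-,\rho_+]$.

### C. The Plant

A *representation* of a sequence is an identity $s(\delta)=\mathbf c^\top\mathbf U^{\delta-1}\mathbf b$ for $\delta\ge1$, with rational data and $\mathbf U$ orthogonal. Periodic rational sequences are represented by cyclic permutations. The sequence $\operatorname{Re}(\zeta\omega^\delta)$, with $\zeta,\omega\in\mathbb Q(\sqrt{-1})$ and $|\omega|=1$, is represented by a rotation. Sums and products are represented by direct sums and Kronecker products.

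**Lemma 2.** *Suppose that we are given a representation of $s$, a rational $s_0>0$ with $s(\delta)\ge s_0$ for all $\delta$, and a rational $\rho>1$. In polynomial time one can compute a rational plant with $\mathbf C=\mathbf I$, $\mathbf Q\succ0$, rational $\bar{\mathbf P}$, and $\rho(\mathbf A)=\rho$, such that*

$$\sum_{r=1}^\delta\rho^{2r}s(r)^2\le f(\delta)\le12\sum_{r=1}^\delta\rho^{2r}s(r)^2 .$$

*Proof:* Choose a rational $\varepsilon_1>0$ with $\varepsilon_1\|\mathbf b\|/\|\mathbf c\|\le s_0/2$. Set

$$\mathbf Z=\mathbf c\mathbf c^\top+\varepsilon_1\mathbf I,\qquad\mathbf A=\rho\,\mathbf Z\mathbf U\mathbf Z^{-1},\qquad\mathbf a=\rho\,\mathbf Z\mathbf b/\|\mathbf c\| .$$

Then $\mathbf A^{r-1}\mathbf a=\rho^r\big(s(r)\mathbf c+\varepsilon_1\mathbf U^{r-1}\mathbf b\big)/\|\mathbf c\|$. Its norm lies between $\frac12\rho^rs(r)$ and $\frac32\rho^rs(r)$.

Let $\varepsilon_2=s_0^2/(\|\mathbf Z\|_F^2\|\mathbf Z^{-1}\|_F^2)$, so that $\varepsilon_2\|\mathbf A^r\|_F^2\le\rho^{2r}s_0^2$. Take the rational matrices $\mathbf Q=4\mathbf a\mathbf a^\top+2\varepsilon_2\mathbf I$ and $\bar{\mathbf P}=\varepsilon_2\mathbf I$. Both bounds follow from

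$$f(\delta)=\varepsilon_2\|\mathbf A^\delta\|_F^2+\sum_{r=1}^{\delta}\big(4\|\mathbf A^{r-1}\mathbf a\|^2+2\varepsilon_2\|\mathbf A^{r-1}\|_F^2\big).$$

Finally, $\mathbf R=\big(\bar{\mathbf P}^{-1}-(\mathbf A\bar{\mathbf P}\mathbf A^\top+\mathbf Q)^{-1}\big)^{-1}$ is rational and positive definite. It makes $\bar{\mathbf P}$ the steady-state filter covariance. ∎

We now encode the gates. For each condition $d_j=a$, let

$$\chi_{j,a}(\delta)=\tfrac12\big(1+\operatorname{Re}(\zeta_a\omega_j^\delta)\big).$$

Here $\zeta_a$ and $\omega_j$ are rational points on the unit circle whose arguments approximate $-2\pi(a+\frac12)/19$ and $2\pi/(19^j\Delta)$. With $O(\nu)$ bits we can ensure that, for all $\delta\le\nu^3T$,

$$\chi_{j,a}(\delta)=\cos^2(\pi y/19)\quad\text{for some }y\text{ with}\quad\Big|y-\Big(\frac{\delta}{19^{j-1}\Delta}-a-\frac12\Big)\Big|\le0.1 .$$

For these $\delta$, if $d_j=a$, then $y$ is within $0.6$ of $19\mathbb Z$ and $\chi_{j,a}\ge0.99$. If $d_j\notin\{a-1,a,a+1\}$, the distance is at least $1.4$ and $\chi_{j,a}\le0.95$.

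Summing over the elementary rules, define

$$g(\delta)=1+\sum_{\text{rules}}\mathbf 1[\delta\text{ lies in a window, in the rule's cell}]\Big(\frac1{0.95}\prod_{\text{conditions}}\chi_{j,a}(\delta)\Big)^{\nu^2}.$$

We have $0\le\chi_{j,a}\le1$, $0.99^3/0.95>1.02$, and $1/0.95<1.02^3$. This gives three properties.

- **G1.** Always $1\le g^2\le K^3$, and $g=1$ outside the windows.
- **G2.** If $\delta\le\nu^3T$ is closed, then $g(\delta)^2\ge K$.
- **G3.** If $\delta\le\nu^3T$ is clear, then $g(\delta)^2=O(\nu^4)$.

Choose a positive rational sequence $\psi$ of period $2D$ with $F(\delta)\le z^\delta\psi(\delta)^2\le2F(\delta)$.

Each $\chi_{j,a}^{\nu^2}$ expands into a trigonometric polynomial of degree $\nu^2$, so it has a representation of dimension $O(\nu^2)$. Each summand of $\psi g$ is a periodic sequence times at most three such powers. Hence $\psi g$ has a representation computable in time $\operatorname{poly}(\nu)$. Lemma 2, with $s_0=\min\psi$, gives a plant such that

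$$\sum_{r=1}^\delta e^{-\gamma r}F(r)g(r)^2\le f(\delta)\le24\sum_{r=1}^\delta e^{-\gamma r}F(r)g(r)^2 . \tag{10}$$

This completes the instance, and $\nu\le S\le\operatorname{poly}(\nu)$. For a plan with survival function $p$, we write

$$\Lambda(\delta)=\ln\big(p(\delta)F(\delta)\big).$$

### D. Every Low-Cost Policy Traces a Walk

**Lemma 3.** *Suppose that $J^\pi<K/(3\delta_{\rm R}(L+T))$. Then some plan of $\pi$ completes consecutive renewals at ages $\delta_0<\delta_1<\cdots$ such that, up to the first $\delta_i\ge19^n\Delta$, each $\delta_i$ lies in window $i$ and their ticks and cells form a walk from $(0,0)$.*

*Proof:* Divide the epochs into blocks of $L+T$. Each block lasts at most $\delta_{\rm R}(L+T)$ slots and has an anchor among its first $L$ epochs. By the hypothesis, there is an anchor history, with a fixed outcome of the randomization, from which the next $T$ epochs have expected cost below $K/3$. Let $\delta^\circ$ be its AoI, and let $p$ be the survival function of its plan.

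By (10), $f(\delta)\ge F(\delta)g(\delta)^2/e$ for $\delta\le T$. In particular $f(c_0+W)\ge e^{Wh-1}>K$ by (7), so $\delta^\circ<c_0+W$. Moreover, $p(\delta)f(\delta)<K/3$ for $\delta^\circ\le\delta\le T$, which gives

$$\Lambda(\delta)+\ln g(\delta)^2<\ln K,\qquad\delta^\circ\le\delta\le T. \tag{11}$$

*The first renewal.* We find a renewal that ends at an age $\delta_0\in[c_0,c_0+W)$ with $\Lambda(\delta_0)\ge0$. If a renewal has just ended at the anchor, take $\delta_0=\delta^\circ$.

Otherwise $\tau\ge L$, and each transmission before the next renewal fails with probability $e^{-h'}$. If no renewal ends before age $c_0+M$, then

$$\Lambda(c_0+M)\ge M(h-h')-\delta_{\rm R}h',$$

contrary to (7) and (11). So the first renewal ends at some $\delta_0\in[c_0,c_0+M)$. At most $\delta_0-c_0$ transmissions precede it, so $\Lambda(\delta_0)\ge(\delta_0-c_0)(h-h')\ge0$. Then (7) and (11) force $\delta_0<c_0+W$.

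In both cases $\delta_0$ has tick $0$ and cell $0$.

*Later renewals.* Suppose that $\delta_i\le T$ lies in window $i$, its cell is in $I_n$, and $\Lambda(\delta_i)\ge0$. By (11) and G2, it is not closed. In particular, its cell is not a door of $I_n$.

If $\delta_i<19^n\Delta$, let $k\le\infty$ be the number of slots before the next renewal starts. All ages used below are at most $T$, because $2M+\delta_{\rm R}\le\Delta$.

If $k\ge2M$, then (9) gives $B(\delta_i+2M)\ge B(\delta_i+M+\delta_{\rm R})\ge(i+1)\sigma$. Hence $\Lambda(\delta_i+2M)\ge\sigma-G(2M)$, contrary to (7) and (11).

Thus $k<2M$ and $\delta_{i+1}=\delta_i+k+\delta_{\rm R}$. By (9),

$$\Lambda(\delta_{i+1})\ge-H(k)+(k+\delta_{\rm R})h+\min\{\sigma,G(k)\}=\min\{G^*-G(k),\,\delta_{\rm R}h\}\ge0 .$$

Since $\delta_{\rm R}\ge W$, (7) and (11) give $|k-M|<W$. The offset changes by $k-M-\frac12$, which is less than one cell width in absolute value. So $\delta_{i+1}$ lies in window $i+1$, in the same cell or an adjacent cell of $I_n$. Its tick exceeds that of $\delta_i$ by at most one. This completes the induction. ∎

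### E. A Route Gives a Low-Cost Policy

Call $k_0,k_1,\ldots\in\{M,M+1\}$ *admissible* if each age $\delta_i=c_0+\sum_{j<i}(k_j+\delta_{\rm R})$ lies in window $i$. Each choice moves the offset by $\pm\frac12$, so alternating between $M$ and $M+1$ is admissible.

Such a sequence defines a policy. At the start and after every success, it follows this plan: renew, transmit $k_0$ times, renew, transmit $k_1$ times, and so on.

Call an age $r$ *safe* unless $|r-\delta_i|<W$ for some $i$, $r$ lies in window $i$, and $r$ is not clear.

**Lemma 4.** *The policy of any admissible sequence has finite cost. Let $N\le\infty$, with $f_\infty=f$. If every age up to $\min\{N,\nu^3T\}$ is safe, its cost with error $f_N$ is $2^{O(\nu)}$.*

*Proof:* We have $\Lambda(\delta_0)=0$ and $\Lambda(\delta_{i+1})-\Lambda(\delta_i)=G^*-G(k_i)=0$.

For $0\le j\le k_i$, (8) gives

$$\Lambda(\delta_i+j)=-G(j)+B(\delta_i+j)-i\sigma\le0 .$$

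This value equals $-G(j)$ if $\delta_i+j$ lies in window $i$. For $0\le j\le\delta_{\rm R}$, we have $p(\delta_i-j)=p(\delta_i)$, and hence $\Lambda(\delta_i-j)\le-jh$.

These ranges cover all ages, and those of index $i$ cover window $i$. So $\Lambda\le0$ everywhere. By (7), $\Lambda(r)\le-3\ln K$ whenever $r$ lies in window $i$ and $|r-\delta_i|\ge W$. With G1 and G3, it follows that $p(r)F(r)g(r)^2$ is at most $K^3$ for all $r$, and is $O(\nu^4)$ for safe $r\le\nu^3T$.

Any $\delta_{\rm R}+1$ consecutive slots of the plan contain a transmission that fails with probability at most $e^{-h}$. Therefore $\sum_{\delta\ge r}p(\delta)=O(\delta_{\rm R})p(r)$. By (10),

$$\sum_\delta p(\delta)f_N(\delta)\le O(\delta_{\rm R})\sum_{r\le N}e^{-\gamma r}p(r)F(r)g(r)^2 .$$

The last sum is always at most $K^3/\gamma$. Under the safety hypothesis, it is at most

$$\gamma^{-1}\big(O(\nu^4)+K^3e^{-\nu^3/2}\big)=2^{O(\nu)}.$$

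The first $t$ epochs start at most $t$ plans and last at least $t$ slots. Hence the average cost is at most $\sum_\delta p(\delta)f_N(\delta)+E_{\rm T}+E_{\rm R}$. ∎

### F. Completing the Reduction

Lemma 4 shows that $J^*<\infty$ for every formula.

If $\Phi$ is false, Lemmas 1(i) and 3 give

$$J^*\ge K\,2^{-O(\nu)}\ge2^\nu\sqrt K. \tag{12}$$

If $\Phi$ is true, take the route $(v_\kappa)$ of Lemma 1(ii). When $\delta_i$ has tick $\kappa$, choose $k_i$ so that the offset moves toward $4Wv_{\kappa+1}$. Move either way if it is already there.

A tick contains $\Omega(\nu^7)$ of the ages $\delta_i$, while $O(\nu^6)$ moves suffice to reach the target. So the last $\delta_i$ of tick $\kappa$ and the first of tick $\kappa+1$ have offsets within $\frac12$ of $4Wv_{\kappa+1}$. All offsets in tick $\kappa$ lie within $\frac12$ of the segment from $4Wv_\kappa$ to $4Wv_{\kappa+1}$. In particular, the sequence is admissible.

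Let $|r-\delta_i|<W$, where $\delta_i$ has tick $\kappa$. There are three cases.

- If $r$ has tick $\kappa$, its cell lies between $v_\kappa$ and $v_{\kappa+1}$.
- If $r$ has tick $\kappa+1$, then $\delta_i$ is the last of its tick, and the cell of $r$ is $v_{\kappa+1}$.
- If $r$ has tick $\kappa-1$, then $\delta_i$ is the first of its tick, and the cell of $r$ is $v_\kappa$.

In each case $r$ is clear. Thus all ages are safe, and Lemma 4 gives

$$J^*\le2^{O(\nu)}\le2^{-\nu}\sqrt K. \tag{13}$$

Choose $c>0$ so that $S^c<\nu$. By (12) and (13), an approximation of $J^*$ within a factor $2^{S^c}$ decides $\Phi$.

It remains to prove the statement about $\bar\rho$. Repeat a cycle of $k=\lceil\nu^{13/2}\rceil$ transmissions and one renewal, ignoring acknowledgments. A whole cycle fails with probability $e^{-H(k)}$. Uniformly in time, the tail of the AoI therefore decays at the exponential rate

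$$\frac{H(k)}{k+\delta_{\rm R}}\longrightarrow\eta(0)=-\ln(1-\theta_{\max}).$$

For large $\nu$ this rate exceeds $\ln\bar\rho^2$. Hence every plant with spectral radius at most $\bar\rho$ has finite cost. ∎

## Appendix III: Proof of Theorem 3

Use the construction of Appendix II with $n=\nu-1$ and the single clause $\varphi=\xi_1$. Let $N\le2^\nu$.

(i) Take $\mathsf q_1=\exists$. Then $\Phi$ is true and (13) holds. Suppose that an $N$-truncated policy satisfies the hypothesis of Lemma 3. Once $\delta_i\ge N$, its plan repeats the same actions after every renewal. The offset then changes by the same amount $k-M-\frac12$ in each cycle, and this amount is at least $\frac12$ in absolute value.

Between ages $N$ and $19^n\Delta$ there are at least $(19^n\Delta-2^\nu)/(2M+\delta_{\rm R})-2>4X$ cycles. The offset must therefore leave $[-X,X]$, contrary to Lemma 3. Hence $J^\pi\ge K\,2^{-O(\nu)}\ge2^\nu J^*$.

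(ii) Take all quantifiers universal. Then $\Phi$ is false and (12) holds. Cell $0$ is clear while $d_n\le7$, which covers all ages below $8\cdot19^{n-1}\Delta$, and hence all ages up to $N$. Alternating between $M$ and $M+1$ keeps the offset within $\frac12$ of zero, so all these ages are safe. Lemma 4 gives $J_N^*\le2^{O(\nu)}\le2^{-\nu}J^*$.

Both statements follow because $S^c<\nu$. ∎
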